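# Sustainability Region of Large Cognitive Radio IoT Networks with Imperfect Local Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Cognitive Radio IoT network in which $N$ Access Points (APs) use the white space of one Primary Network Provider (PNP) for wireless charging and data collection. The PNP has exponential ON and OFF periods with rates $\mu_{\rm on}$ and $\mu_{\rm off}$, and is disturbed if any AP is active while it is ON. Each AP has its own sensors, which make conditionally independent errors of both kinds. The APs may use their entire sensing histories and unlimited shared randomness, but they exchange no messages and use no collision feedback. We determine the optimal trade-off between white-space use and interference over all such policies as $N\to\infty$. Let $T$ be the time an AP needs to collect $\log N$ nats of evidence. For short slots, the network is equivalent to one memoryless sensor with detection probability $e^{-\mu_{\rm on}T}$ and false-alarm probability $1-e^{-\mu_{\rm off}T}$, as long as the former is the larger. We also prove that from a finite critical size $N_c$ onward, local sensing is exactly worthless: no policy beats blind duty cycling. For short slots, the leading term of $\log N_c$ is given by $e^{-\mu_{\rm on}T}+e^{-\mu_{\rm off}T}=1$. With phase-type traffic and a noisy fusion center, all local readings can be ignored without loss once the network exceeds a finite size. The main tool is an optimal coupling of two-state Markov chains under which entire trajectories differ in a bounded number of places.

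## I. Introduction

A Cognitive Radio IoT (CR-IoT) operator can use the idle periods of a licensed band both to collect data and to recharge its nodes by Microwave Power Transfer (MPT). Either action harms the license owner after a sensing error. Sardar, Roy, Mondal and Das [1] analyzed such a system with a Discrete Time Markov Chain (DTMC). In their model, a Fusion Center (FC) announces a sensing decision in each slot, and an AP limits interference by leaving a random fraction of the detected white space unused. They computed the *sustainability region* of one AP under this memoryless rule, that is, the loads it can carry within an interference limit.

The PNP, however, is exposed to all APs at once. This raises three questions. What is the sustainability region of the whole network under the best possible policy? Can local sensing with long memory replace the FC? Is random idleness the right way to control interference?

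Memory appears to offer a way to do without the FC. The PNP changes state slowly, so an AP can combine many readings. But it must push its miss probability below about $1/N$, and that takes time. Meanwhile the PNP may switch. A policy could try to compensate with sequential tests, different rules at different APs, or coordination through the common past of the PNP. We show that in large networks none of these improves on a sliding-window test combined with a shared coin. Beyond a finite size, even the test is useless.

Our results concern schedules that do not depend on collision outcomes. This is natural for MPT, since a charging beam is not acknowledged. For data it is a restriction, because an error-free acknowledgement would certify that the PNP was OFF.

### A. Our Contributions

Items 1–4 assume exponential ON and OFF periods. Items 1–3 also assume conditionally independent sensors with errors of both kinds, and no FC.

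1. We find the sustainability region in closed form as $N\to\infty$, over all policies with arbitrary memory and shared randomness (Theorem 2). The bounds are uniform in the slot length, the traffic rates and the number of sensors per AP.

2. We prove that local sensing has exactly zero value from a finite size $N_c$ onward. We determine $\log N_c$ to first order as the slot length tends to zero (Theorem 3).

3. For a fixed slot length, we show that a non-vanishing sensing gain takes order $\log N$ sensors per AP, and we find the sharp constant (Corollary 1).

4. We find the least $m$ for which the sampled PNP trajectories started from OFF and from ON can be coupled to differ in at most $m$ places almost surely (Theorem 1).

5. For finite-state Markov traffic and a noisy FC, with all transition and observation probabilities positive, we prove that a sufficiently large network loses nothing by acting in unison on the FC's broadcasts and shared randomness (Theorem 4).

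### B. Literature Survey

For one secondary user, Zhao et al. [2] optimized access to continuous-time Markov channels under periodic sensing, and Chen, Zhao and Swami [3] treated sensing errors. For many users, Ghasemi and Sousa [4] showed that local errors aggregate into harmful interference and that cooperation reduces it. Fanous and Ephremides [5] analyzed the stable throughput of random access with imperfect sensing. Michelusi et al. [6] designed a hierarchical exchange of sensing information for dense networks. These multiuser works evaluate or optimize particular schemes. We are not aware of an earlier converse covering all decentralized policies with memory. The SNR wall of Tandra and Sahai [7] is a different limit: it comes from model uncertainty, whereas all statistics are known here.

Protecting the PNP requires unanimous silence. The weakness of unanimity with noisy private signals is familiar from the theory of juries [8]. The closest mathematical work is non-interactive correlation distillation [9], [10], in which players with noisy copies of a random string try to agree on a fair bit. Their best success probability decays polynomially in the number of players [10]. In our problem the source has memory, the action must track its present state, and the gain becomes exactly zero.

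Several ingredients are borrowed. A delay equal to a log-threshold divided by a divergence is classical in change detection [11]. Couplings with almost surely bounded displacement are used to limit inference in Pufferfish privacy [12], and related transport bounds appear in adversarial classification [13]. Markov chain couplings that control the *expected* Hamming distance appear in [14], [15]. Those do not suffice here, and we have not found the almost-sure optimum of Theorem 1 in the literature. The Appendix combines Doeblin's coupling with the congestion argument for canonical paths [16].

## II. System Model

### A. System Description

As in [1], the PNP is stationary, with exponential ON and OFF periods of rates $\mu_{\rm on}$ and $\mu_{\rm off}$. Its activity factor is $\beta=\mu_{\rm off}/(\mu_{\rm on}+\mu_{\rm off})$. Slots have length $d$. Let $X_t=1$ if the PNP is ON at the start of slot $t$, and $X_t=0$ otherwise. With $\zeta=e^{-(\mu_{\rm on}+\mu_{\rm off})d}$, the transition probabilities are

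$$\alpha_{01}=1-\alpha_{00}=\beta(1-\zeta),\qquad \alpha_{10}=1-\alpha_{11}=(1-\beta)(1-\zeta).$$

In particular,

$$\alpha_{00}-\alpha_{10}=\alpha_{11}-\alpha_{01}=\zeta\in(0,1).\tag{1}$$

Each of the $N$ APs has $g\ge1$ sensors of its own. In slot $t\ge0$, a sensor reads 1 with probability $P_D$ if $X_t=1$, and with probability $P_F$ if $X_t=0$. Otherwise it reads 0. We assume $0<P_F<P_D<1$. Given the PNP's trajectory, all readings are independent. Using natural logarithms, define

$$D=P_F\log\frac{P_F}{P_D}+(1-P_F)\log\frac{1-P_F}{1-P_D},\qquad \kappa=\max\left\{\frac{P_D}{P_F},\frac{1-P_F}{1-P_D}\right\}.$$

All APs know a random seed $\omega$ that is independent of the PNP and the readings. The seed may contain every coin toss and every packet arrival in the network. A *policy* specifies the action $a_{i,t}\in\{0,1\}$ of AP $i$ in slot $t$ as a measurable function of $\omega$ and that AP's readings in slots $0,\dots,t$. Here 1 means active (charging or collecting data) and 0 means idle. The function may depend on $i$ and $t$.

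The white-space use and the interference in slot $t$ are

$$u_t=\frac1N\sum_{i=1}^N\Pr(a_{i,t}=1\mid X_t=0),\qquad v_t=\Pr\Big(\max_i a_{i,t}=1\,\Big|\,X_t=1\Big).$$

For $N=1$, $\beta v_t$ is the interference probability of [1].

A pair $(u,v)\in[0,1]^2$ is *achievable* if, under some policy, the time averages of $u_t$ have lower limit at least $u$ and those of $v_t$ have upper limit at most $v$. The *sustainability region* $\mathcal R_N$ is the closure of the set of achievable pairs. It is convex, because the seed can choose between policies. Also $\mathcal R_{N+1}\subseteq\mathcal R_N$, because deleting a uniformly chosen AP preserves $u_t$ and cannot increase $v_t$.

In *blind duty cycling*, a shared coin switches all APs on or off and the readings are ignored. This achieves the triangle

$$\mathcal B=\{(u,v):0\le u\le v\le1\}.$$

### B. Traffic Description

Suppose each AP serves $n$ nodes, each generating $\lambda$ packets per second. A data slot that starts in white space succeeds with probability $e^{-\mu_{\rm off}d}$. As in [1], only white space is credited for charging. Let $\chi$ be the number of charging slots needed per delivered packet.

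We call $\lambda$ sustainable under an interference limit $P_I\in(0,\beta]$ if some $(u,v)\in\mathcal R_N$ satisfies

$$n\lambda d\,(e^{\mu_{\rm off}d}+\chi)\le(1-\beta)u,\qquad \beta v\le P_I.$$

This is a balance of long-run rates. It ignores overflow of buffers and batteries, which can only lower the delivered rate. With $U_N(v)=\max\{u:(u,v)\in\mathcal R_N\}$, the critical data rate is

$$\lambda_c=\frac{(1-\beta)\,U_N(P_I/\beta)}{nd\,(e^{\mu_{\rm off}d}+\chi)}.\tag{2}$$

It therefore suffices to find $\mathcal R_N$.

### C. Representative Sensor

In [1], a representative sensor stands for the IoT nodes of one AP. We borrow the name for a detector that stands for all spectrum sensors in the network. For an integer $m\ge0$, let

$$\mathcal Q_m=\operatorname{conv}\Big(\mathcal B\cup\big\{(\alpha_{00}^m,\,1-\alpha_{11}^m)\big\}\Big),\qquad m^*=\min\{m:\alpha_{00}^m+\alpha_{11}^m\le1\}.$$

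By (1), $m^*\ge2$. The set $\mathcal Q_0$ is the unit square, and $\mathcal Q_m=\mathcal B$ exactly when $m\ge m^*$.

For $m<m^*$, imagine one sensor heard by all APs, with detection probability $\alpha_{11}^m$ and false-alarm probability $1-\alpha_{00}^m$. If the network is active with probability $s_0$ after a report of "free" and $s_1$ after "busy", it operates at

$$\big(\alpha_{00}^m s_0+(1-\alpha_{00}^m)s_1,\ \ (1-\alpha_{11}^m)s_0+\alpha_{11}^m s_1\big).\tag{3}$$

Checking the four cases $s_0,s_1\in\{0,1\}$ shows that $\mathcal Q_m$ consists of the points (3) and the points of the unit square obtained from them by lowering $u$ or raising $v$.

Let $T^*>0$ be the unique solution of

$$e^{-\mu_{\rm on}T^*}+e^{-\mu_{\rm off}T^*}=1.$$

As $d\to0$, we have $\alpha_{01}=\mu_{\rm off}d+O(d^2)$ and $\alpha_{10}=\mu_{\rm on}d+O(d^2)$. Hence, uniformly for bounded $md$,

$$\alpha_{00}^m=e^{-\mu_{\rm off}md}+O(d),\qquad \alpha_{11}^m=e^{-\mu_{\rm on}md}+O(d),\qquad m^*=T^*/d+O(1).\tag{4}$$

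## III. DTMC Analysis

In this section we match the possible pasts of an inactive PNP with those of an active PNP, so that matched pasts differ in few slots.

### A. Laws of the PNP's Past

Extend the stationary chain to negative times, and write the past at time $t$ as $x=(x_0,x_1,\dots)=(X_t,X_{t-1},\dots)$. A stationary two-state chain is reversible. Given $X_t=\phi$, the past therefore has the law $\mathsf P_\phi$ of the chain started from $\phi$.

For a binary word $w$ and a law $Q$, let $[w]Q$ be the law of $w$ followed by a sample from $Q$. The words $0^k$ and $1^k$ consist of $k$ equal symbols. Splitting at the first change of state gives, for every $m\ge1$,

$$\begin{aligned}\mathsf P_0&=\alpha_{00}^m[0^m]\mathsf P_0+\sum_{k=1}^m\alpha_{00}^{k-1}\alpha_{01}[0^k]\mathsf P_1,\\ \mathsf P_1&=\alpha_{11}^m[1^m]\mathsf P_1+\sum_{k=1}^m\alpha_{11}^{k-1}\alpha_{10}[1^k]\mathsf P_0.\end{aligned}\tag{5}$$

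Write $x\preceq_m x'$ if $x'$ is obtained from $x$ by changing at most $m$ zeros into ones. Write $Q\preceq_m Q'$ if the two laws have a coupling under which $x\preceq_m x'$ almost surely. This relation is preserved by a common prefix and by mixing with common weights. By composing couplings, $Q\preceq_j Q'\preceq_k Q''$ implies $Q\preceq_{j+k}Q''$.

### B. Delaying a Trajectory

Shifting a sample path by one slot changes infinitely many of its symbols. The next lemma produces the same change of law by altering at most one symbol.

**Lemma 1.** $[0]\mathsf P_0\preceq_1\mathsf P_0$ *and* $\mathsf P_1\preceq_1[1]\mathsf P_1$.

*Proof.* Put $G_k=[0^k]\mathsf P_0$, $R_k=[0^k]\mathsf P_1$ and $E_k=G_k-R_k$. Then

$$G_k=\alpha_{00}G_{k+1}+\alpha_{01}R_{k+1},\qquad k\ge0.\tag{6}$$

Draw a sequence from $\mathsf P_0$. Its first 1 is at position $k\ge1$ with probability $\alpha_{01}\alpha_{00}^{k-1}$, and its conditional law is then $R_k$. In that case, change this 1 into 0 with probability $(\zeta/\alpha_{00})^{k-1}$, which is at most 1 by (1).

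The change turns $R_k$ into

$$\alpha_{10}G_{k+1}+\alpha_{11}R_{k+1}=G_k-\zeta E_{k+1},$$

where we used (1) and (6). The law of the resulting sequence is therefore

$$\mathsf P_0+\sum_{k\ge1}\alpha_{01}\zeta^{k-1}(E_k-\zeta E_{k+1})=\mathsf P_0+\alpha_{01}E_1=G_1.$$

The series converges in total variation and telescopes. The last equality is (6) with $k=0$. This proves the first relation. Exchanging the names of the two states proves the second. ∎

**Lemma 2.** *For* $1\le k\le m$,

$$[0^m]\mathsf P_0\preceq_m[1^k]\mathsf P_0,\qquad [0^k]\mathsf P_1\preceq_m[1^m]\mathsf P_1.$$

*Proof.* Applying Lemma 1 $m-k$ times, and changing the prefix directly, gives

$$[0^m]\mathsf P_0\preceq_{m-k}[0^k]\mathsf P_0\preceq_k[1^k]\mathsf P_0,\qquad [0^k]\mathsf P_1\preceq_k[1^k]\mathsf P_1\preceq_{m-k}[1^m]\mathsf P_1.\qquad∎$$

### C. The Optimal Coupling

**Theorem 1.** *We have* $\mathsf P_0\preceq_{m^*}\mathsf P_1$. *Under every coupling of* $\mathsf P_0$ *and* $\mathsf P_1$, *the two sequences differ in at least* $m^*$ *places with positive probability.*

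*Proof.* Put $m=m^*$, $A=\alpha_{00}^{m-1}$, $B=\alpha_{11}^{m-1}$ and $\gamma=A+B-1$. By the definition of $m^*$,

$$0<\gamma\le A\alpha_{01}+B\alpha_{10}.$$

The first sequence begins with $m$ zeros with probability $A$, and the second begins with $m$ ones with probability $B$. Both events occur with probability at least $\gamma$. This proves the second statement.

For the first, we claim that some $a\in[0,A]$ and $b\in[0,B]$ satisfy

$$a\alpha_{01}+b\alpha_{10}=\gamma,\qquad a\alpha_{01}\le b\alpha_{11},\qquad b\alpha_{10}\le a\alpha_{00}.\tag{7}$$

It suffices to satisfy the two inequalities with $a\alpha_{01}+b\alpha_{10}\ge\gamma$, since the pair can then be scaled down. If $(A,B)$ satisfies both inequalities, use it. If $A\alpha_{01}>B\alpha_{11}$, use $b=B$ and $a=B\alpha_{11}/\alpha_{01}<A$. The sum is then $B\ge\gamma$, and the last inequality holds because $\alpha_{01}\alpha_{10}\le\alpha_{00}\alpha_{11}$. The case $B\alpha_{10}>A\alpha_{00}$ is symmetric.

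Now apply (5) with $m-1$, and expand masses $a$ and $b$ of the leading terms by one more step:

$$\begin{aligned}\mathsf P_0={}&(A-a)[0^{m-1}]\mathsf P_0+a\alpha_{00}[0^m]\mathsf P_0+a\alpha_{01}[0^m]\mathsf P_1+\sum_{k=1}^{m-1}\alpha_{00}^{k-1}\alpha_{01}[0^k]\mathsf P_1,\\ \mathsf P_1={}&(B-b)[1^{m-1}]\mathsf P_1+b\alpha_{11}[1^m]\mathsf P_1+b\alpha_{10}[1^m]\mathsf P_0+\sum_{k=1}^{m-1}\alpha_{11}^{k-1}\alpha_{10}[1^k]\mathsf P_0.\end{aligned}$$

The terms ending in $\mathsf P_1$ have total mass $1-A+a\alpha_{01}$ in the first line and $B-b\alpha_{10}$ in the second. These are equal by (7). Match $a\alpha_{01}[0^m]\mathsf P_1$ with part of $b\alpha_{11}[1^m]\mathsf P_1$, which (7) permits, and match the rest of these terms arbitrarily. Every matched pair has the form $([0^k]\mathsf P_1,[1^j]\mathsf P_1)$ with $1\le k\le j\le m$.

The terms ending in $\mathsf P_0$ then also have equal total mass. Match $b\alpha_{10}[1^m]\mathsf P_0$ with part of $a\alpha_{00}[0^m]\mathsf P_0$, and the rest arbitrarily. Every matched pair has the form $([0^j]\mathsf P_0,[1^k]\mathsf P_0)$ with $1\le k\le j\le m$.

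Lemma 2 applies to all of these pairs. Mixing their couplings proves $\mathsf P_0\preceq_m\mathsf P_1$. ∎

## IV. Performance Analysis of the System

We use Hoeffding's bounds [17]. A sum of $\nu$ independent variables in $[-\log\kappa,\log\kappa]$ exceeds its mean by $s>0$ with probability at most

$$\psi(\nu,s)=\exp\left(-\frac{s^2}{2\nu\log^2\kappa}\right),$$

and the same bound holds for the lower tail. One such variable $V$ satisfies $\mathbb E e^{V-\mathbb EV}\le e^{(\log^2\kappa)/2}$.

The *score* of a reading is the logarithm of its probability under OFF divided by its probability under ON. It lies in $[-\log\kappa,\log\kappa]$ and has mean $D$ under OFF. Let $V$ be minus the score under OFF. Then $\mathbb Ee^V=1$, so

$$D\le\tfrac12\log^2\kappa.\tag{8}$$

### A. Interference Probability

Fix a policy, a slot $t$ and a value of the seed. Define

$$f_i(x)=\Pr(a_{i,t}=1\mid x,\omega),\qquad f=\frac1N\sum_i f_i,\qquad h=1-(1-f)^N.$$

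Given $x$ and $\omega$, the actions are independent. The inequality of arithmetic and geometric means gives $\prod_i(1-f_i)\le(1-f)^N$. Writing $Qf$ for $\int f\,dQ$, the conditional values of $u_t$ and $v_t$ therefore satisfy

$$u_t(\omega)=\mathsf P_0f,\qquad v_t(\omega)\ge\mathsf P_1h.\tag{9}$$

Each converse below places $(u_t(\omega),v_t(\omega))$ in a closed convex subset of the unit square that is preserved by lowering $u$ or raising $v$. Averaging over $\omega$ and $t$, and passing to a convergent subsequence, then places $\mathcal R_N$ in the same set.

**Lemma 3.** *Let* $x\preceq_m x'$ *with* $m\ge1$. *Then*

$$f(x')\ge\kappa^{-gm}f(x),\qquad 1-f(x')\le\kappa^{gm}(1-f(x)),\tag{10}$$

*and, for every* $s>0$,

$$f(x')\ge e^{-gmD-s}\big(f(x)-\psi(gm,s)\big).\tag{11}$$

*Proof.* Let $L$ be the total score of the readings of AP $i$ in the slots where $x$ and $x'$ differ. There are at most $gm$ such readings. The law of this AP's history under $x'$ has density $e^{-L}$ with respect to its law under $x$. Since $|L|\le gm\log\kappa$, (10) holds for $f_i$.

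Under $x$, the mean of $L$ is at most $gmD$. Hence

$$f_i(x')=\mathbb E[a_{i,t}e^{-L}\mid x,\omega]\ge e^{-gmD-s}\big(f_i(x)-\Pr(L>gmD+s\mid x)\big),$$

and the last probability is at most $\psi(gm,s)$. Averaging over $i$ completes the proof. ∎

For achievability we use the *window rule* with parameters $m\ge0$ and $s>0$. Each AP adds the scores of its $\nu=g(m+1)$ readings in slots $t-m,\dots,t$, and is active if the sum is at least $\nu D-s$.

**Lemma 4.** *Under the window rule, for all* $t\ge m$,

$$u_t\ge\alpha_{00}^m-\psi(\nu,s),\qquad v_t\le1-\alpha_{11}^m+Ne^{-\nu D+s}.$$

*Proof.* Given $X_t=0$, all $m+1$ states in the window are OFF with probability $\alpha_{00}^m$. On that event, an AP idles with probability at most $\psi(\nu,s)$.

Given $X_t=1$, all these states are ON with probability $\alpha_{11}^m$. On that event, the exponential of an AP's total score has mean 1. By Markov's inequality, the AP is active with probability at most $e^{-\nu D+s}$. A union bound over the APs finishes the proof. ∎

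### B. Sustainability Region

Distances below are in the maximum norm.

**Theorem 2.** *Let* $\delta\in(0,1)$, *and put*

$$\ell=\frac{\log N}{gD},\qquad c=\frac{\delta^2D}{32\log^2\kappa},\qquad \varepsilon=2N^{-c}.$$

*In the model of Section II, the following hold for all* $N,g,d,\mu_{\rm on},\mu_{\rm off}$.

*(a) Every point of* $\mathcal R_N$ *is within* $\varepsilon$ *of* $\mathcal Q_{\lfloor(1-\delta)\ell\rfloor}$.

*(b) Every point of* $\mathcal Q_{\lfloor(1+\delta)\ell\rfloor}$ *is within* $\varepsilon$ *of* $\mathcal R_N$. *It suffices to choose by a shared coin between a window rule and blind duty cycling.*

*Proof.* By (8), $c\le\delta^2/64$.

(a) Put $m=\lfloor(1-\delta)\ell\rfloor$. There is nothing to prove if $m=0$, so let $m\ge1$. Take $s=\frac\delta2\log N$. Since $gmD\le(1-\delta)\log N$,

$$e^{-gmD-s}\ge N^{-1+\delta/2},\qquad \psi(gm,s)\le N^{-c}.$$

Let $x\preceq_m x'$, $M=N^{\delta/2}$ and $z=\max\{f(x)-N^{-c},0\}$. By (11), $Nf(x')\ge Mz$. Concavity on $[0,1]$ then gives

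$$h(x')\ge1-e^{-Mz}\ge z(1-e^{-M})\ge z-1/M.$$

Thus

$$h(x')\ge f(x)-\varepsilon\quad\text{whenever }x\preceq_m x'.\tag{12}$$

If $m\ge m^*$, integrate (12) under the coupling of Theorem 1. By (9), $v_t(\omega)\ge u_t(\omega)-\varepsilon$, as required.

If $m<m^*$, define $s_0=([0^m]\mathsf P_0)f$ and $s_1=([1^m]\mathsf P_1)h$. Both lie in $[0,1]$. By Lemma 2 and (12), for $1\le k\le m$,

$$([1^k]\mathsf P_0)h\ge s_0-\varepsilon,\qquad ([0^k]\mathsf P_1)f\le s_1+\varepsilon.$$

Substituting into (5) and (9) gives

$$\begin{aligned}u_t(\omega)&\le\alpha_{00}^ms_0+(1-\alpha_{00}^m)s_1+\varepsilon,\\ v_t(\omega)&\ge(1-\alpha_{11}^m)s_0+\alpha_{11}^ms_1-\varepsilon.\end{aligned}$$

By (3), this pair is within $\varepsilon$ of $\mathcal Q_m$.

(b) Put $m=\lfloor(1+\delta)\ell\rfloor$, so that $\nu D>(1+\delta)\log N$ for $\nu=g(m+1)$. Apply Lemma 4 with $s=\delta\nu D/4$. Then $\psi(\nu,s)=e^{-c\nu D}\le N^{-c}$. Also

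$$\nu D-s\ge(1-\delta/4)(1+\delta)\log N\ge(1+\delta/2)\log N,$$

so $Ne^{-\nu D+s}\le N^{-c}$. Hence $(\alpha_{00}^m,1-\alpha_{11}^m)$ is within $\varepsilon$ of an achievable pair. Mixing with the points of $\mathcal B$ proves (b). ∎

**Corollary 1.** *Fix* $P_D,P_F,\mu_{\rm on},\mu_{\rm off}$.

*(i) Let* $d\to0$ *and* $d\log N/(gD)\to T\in(0,\infty)$. *If* $T<T^*$, *then for every* $v\in(0,1]$,

$$U_N(v)\to\min\left\{\frac{e^{-\mu_{\rm off}T}}{1-e^{-\mu_{\rm on}T}}\,v,\ \ 1-\frac{1-e^{-\mu_{\rm off}T}}{e^{-\mu_{\rm on}T}}(1-v)\right\}.\tag{13}$$

*If* $T\ge T^*$, *then* $U_N(v)\to v$.

*(ii) Fix* $d$ *and let* $N\to\infty$. *If* $\ell$ *tends to a finite non-integer* $\ell_0$, *then* $\mathcal R_N\to\mathcal Q_{\lfloor\ell_0\rfloor}$ *in Hausdorff distance.*

*(iii) Fix* $d$ *and* $\delta\in(0,1)$, *let* $N\to\infty$, *and put* $g^*=\log N/(m^*D)$. *The sensing gain* $\max_{\mathcal R_N}(u-v)$ *tends to zero if* $g\le(1-\delta)g^*$. *It has a positive lower limit if* $g\ge(1+\delta)g^*$.

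*Proof.* In (i), $N\to\infty$. Apply Theorem 2 and (4), and then let $\delta\to0$. This shows that $\mathcal R_N$ converges in Hausdorff distance to the convex hull of $\mathcal B$ and $(e^{-\mu_{\rm off}T},1-e^{-\mu_{\rm on}T})$. The functions $U_N$ are concave and nondecreasing with values in $[0,1]$, so they are uniformly Lipschitz away from zero. They therefore converge at each $v>0$ to the boundary of that hull.

For (ii), choose $\delta$ so small that both indices in Theorem 2 eventually equal $\lfloor\ell_0\rfloor$.

In the first case of (iii), $(1-\delta)\ell\ge m^*$, and Theorem 2(a) applies. In the second, $(1+\delta/2)\ell<m^*$. Theorem 2(b) with $\delta/2$ then gives a lower limit of at least $\alpha_{00}^{m^*-1}+\alpha_{11}^{m^*-1}-1>0$. ∎

Equations (2) and (13) give the asymptotic critical data rate. On the first branch of (13), the optimum is attained by the window rule with idleness probability

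$$\theta=1-\frac{P_I}{\beta(1-e^{-\mu_{\rm on}T})}.$$

Thus the random idleness of [1] is asymptotically optimal on this branch, when it is applied to the window rule and all APs use the same coin.

### C. Critical Network Size

Theorem 2 leaves room for a small positive gain at every $N$. We now rule this out. Let $N_c$ be the least $N$ for which $\mathcal R_N=\mathcal B$. By monotonicity, $\mathcal R_N=\mathcal B$ for all $N\ge N_c$.

**Theorem 3.** *In the model of Section II,* $N_c$ *is finite.*

*(a) With* $\Lambda=\kappa^{gm^*}$,

$$\frac{\log P_F}{\log P_D}\le N_c\le\big\lceil(\Lambda+1)\log(\Lambda+1)\big\rceil.$$

*(b) As* $d\to0$ *with all other parameters fixed,*

$$\log N_c=\frac{gD\,T^*}{d}+O\left(\sqrt{\frac1d\log\frac1d}\right).$$

*Proof.* (a) Let each AP be active when its first sensor currently reads 0. This gives $u=1-P_F$ and $v=1-P_D^N$. At $N=N_c$ we must have $u\le v$, which is the lower bound.

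For the upper bound, let $N\ge(\Lambda+1)\log(\Lambda+1)$ and $x\preceq_{m^*}x'$. Put $y=1-f(x')$. By (10),

$$1-f(x)\ge\max\{y/\Lambda,\ 1-\Lambda(1-y)\}.$$

The right side is linear between the points $y=0$, $\Lambda/(\Lambda+1)$ and $1$, where it takes the values $0$, $1/(\Lambda+1)$ and $1$. The convex function $y^N$ is no larger at these three points, since

$$\big(\Lambda/(\Lambda+1)\big)^N\le e^{-N/(\Lambda+1)}\le1/(\Lambda+1).$$

Hence $1-f(x)\ge y^N$, that is, $h(x')\ge f(x)$. Theorem 1 and (9) now give $v_t(\omega)\ge u_t(\omega)$.

(b) *Lower bound.* Put $m=m^*-2$ and $\sigma=\min\{\alpha_{01},\alpha_{10}\}$. Since $\alpha_{00}^{m+1}+\alpha_{11}^{m+1}>1$,

$$\alpha_{00}^m+\alpha_{11}^m-1>\alpha_{00}^m\alpha_{01}+\alpha_{11}^m\alpha_{10}\ge\sigma.$$

Apply Lemma 4 with $\nu=g(m^*-1)$ and $s=(\log\kappa)\sqrt{2\nu\log(3/\sigma)}$, so that $\psi(\nu,s)=\sigma/3$. It gives $u_t-v_t\ge\sigma/3$ whenever $N\le(\sigma/3)e^{\nu D-s}$. Therefore

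$$\log N_c\ge g(m^*-1)D-s-\log(3/\sigma).$$

Since $\sigma=\Theta(d)$, (4) gives the required lower bound.

*Upper bound.* Put $m=m^*+1$ and $\eta=\alpha_{10}/\alpha_{00}\in(0,1)$. Then

$$\mathsf P_1=\eta\,[1](\alpha_{00}\mathsf P_0+\alpha_{01}\mathsf P_1)+(1-\eta)\,[1]\mathsf P_1.$$

Let $x\sim\mathsf P_0$, and let $x^\sharp$ be $x$ with $x_0$ changed to 1. The law of $x^\sharp$ is the first component of this mixture. By Theorem 1 and Lemma 1, we can also construct $x'\sim[1]\mathsf P_1$ with $x\preceq_m x'$. By (9), it suffices to prove the pointwise inequality

$$\eta\,h(x^\sharp)+(1-\eta)\,h(x')\ge f(x).\tag{14}$$

Put $s=(\log\kappa)\sqrt{2gm\log(4/\eta)}$ and $\rho=(\eta/4)e^{-gmD-s}$. Suppose that

$$N\ge\max\left\{\frac{2\kappa^g}{\eta},\ 1+\frac{gm\log\kappa}{\rho}\right\}.\tag{15}$$

If $f(x)\le\eta/2$, use (10) for $x\preceq_1x^\sharp$ and the inequality $1-e^{-z}\ge\frac12\min\{1,z\}$. They give

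$$\eta\,h(x^\sharp)\ge\frac\eta2\min\{1,\ N\kappa^{-g}f(x)\}\ge f(x).$$

If $f(x)>\eta/2$, let $\tilde x$ be either $x^\sharp$ or $x'$. Since $\psi(gm,s)=\eta/4$, (11) gives $f(\tilde x)\ge\rho$. Together with (10), this yields

$$1-h(\tilde x)=(1-f(\tilde x))^N\le\kappa^{gm}(1-f(x))\,e^{-(N-1)\rho}\le1-f(x).$$

So (14) holds in both cases. Finally, $\eta=\Theta(d)$. By (4), the logarithm of the right side of (15) is $gDT^*/d+O(\sqrt{d^{-1}\log d^{-1}})$. ∎

For $N\ge N_c$, equation (2) becomes the exact formula

$$\lambda_c=\frac{(1-\beta)P_I}{\beta\,nd\,(e^{\mu_{\rm off}d}+\chi)},$$

in which the sensors do not appear.

Blind duty cycling remains optimal for $N\ge N_c$ if we also count collisions caused by the PNP returning in mid-slot. These add $(1-\beta)(1-e^{-\mu_{\rm off}d})\Pr(\max_i a_{i,t}=1\mid X_t=0)$ to the interference probability. The last factor is at least $u_t$, with equality for blind duty cycling.

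The assumption $P_D<1$ cannot be removed. If $P_D=1$, acting on a reading of 0 gives $(u,v)=(1-P_F,0)$ for every $N$.

### D. Aggregate Interference and Shared Sensors

The asymptotic region does not depend on a single AP being enough to harm the PNP. It also survives limited cooperation between neighbors.

**Proposition 1.** *Let* $1\le q\le N$, *and redefine* $v_t$ *as the probability that at least* $q$ *APs are active given* $X_t=1$. *Put* $N'=N/q$. *Let each AP read* $g$ *sensors from a common pool, sharing sensors with at most* $\Delta-1$ *other APs, where* $\Delta\le(N')^{\delta/4}$. *Then Theorem 2 holds with* $\ell=\log N'/(gD)$ *and* $\varepsilon=5(N')^{-c}$.

*Proof.* In Lemma 4, replace the union bound by Markov's inequality for the number of active APs. This replaces $N$ by $N'$ and proves (b).

For (a), redefine $h(x)$ as the probability that at least $q$ APs are active given $x$ and $\omega$. Then (9) and Lemma 3 still hold, and we only need (12). We may assume $\varepsilon<f(x)$. Since $c\le\delta/8$, this implies $(N')^{\delta/8}>5$ and $f(x)-(N')^{-c}\ge(N')^{-\delta/8}$.

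By (11) with $s=\frac\delta2\log N'$, the number of active APs under $x'$ has mean

$$Nf(x')\ge q(N')^{3\delta/8}\ge2q.$$

Its variance is at most $\Delta Nf(x')$, because APs with no common sensor act independently given $x'$ and $\omega$. Chebyshev's inequality gives

$$1-h(x')\le\frac{4\Delta}{Nf(x')}\le4(N')^{-\delta/8}\le\varepsilon.\qquad∎$$

### E. Fusion Center and General Markov Traffic

We now restore the FC of [1] and generalize the traffic. Let $S_t$ be a stationary Markov chain on a finite set $\mathcal S$, with all transition probabilities positive. Let $X_t\in\{0,1\}$ be a nonconstant function of $S_t$. This includes phase-type ON and OFF periods, since a sampled irreducible continuous-time chain has a positive transition matrix.

In each slot the FC broadcasts a symbol $Z_t$, and each AP makes a private observation. All alphabets are finite. Given the trajectory of $S$, these variables are independent, and the law of each depends only on the current state. Let $p>0$ be a lower bound on all their conditional probabilities and on the entries of the time-reversed transition matrix $\tilde P$. A policy may now also use $Z_0,\dots,Z_t$. The quantities $u_t$ and $v_t$ are as in Section II.

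**Theorem 4.** *There is a finite* $N_0$, *depending only on* $p$, *with the following property. If* $N\ge N_0$, *every policy can be replaced by one in which all APs take the same action, chosen from the broadcasts and the seed alone. The replacement has the same* $u_t$ *and no larger* $v_t$ *in every slot.*

*Proof.* Fix $t$, the seed, and the broadcasts $z=(z_0,\dots,z_t)$. Given $z$, the sequence $x=(S_t,\dots,S_0)$ is an inhomogeneous Markov chain. Its $k$th transition probability from $y$ to $y'$ is proportional, as a function of $y'$, to

$$\tilde P(y,y')\,\Pr(z_{t-k}\mid y')\,b_k(y'),\qquad b_k(y')=\Pr(z_0,\dots,z_{t-k-1}\mid S_{t-k}=y').$$

Here $b_t=1$, and for $k<t$ the vector $b_k$ is $\tilde P$ applied to a nonnegative vector. Hence $\min b_k\ge p\max b_k$, and every transition probability is at least $p^3$.

Conditioning further on $X_t$ changes only the initial law. By Lemma 5 in the Appendix, the laws given $X_t=0$ and given $X_t=1$ have a coupling $(x,x')$ with at most $M=1+\lceil2p^{-9}\rceil$ differences.

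Define $f$ and $h$ as in Section IV-A, with $z$ fixed. The likelihood ratio of one AP's history under $x$ and $x'$ lies between $p^M$ and $p^{-M}$. So (10) holds with $\Lambda=p^{-M}$ in place of $\kappa^{gm}$. For $N\ge N_0=\lceil(\Lambda+1)\log(\Lambda+1)\rceil$, the argument of Theorem 3(a) gives $h(x')\ge f(x)$. Consequently,

$$\Pr\Big(\max_i a_{i,t}=1\,\Big|\,X_t=1,z,\omega\Big)\ \ge\ \pi_t(z,\omega):=\frac1N\sum_i\Pr(a_{i,t}=1\mid X_t=0,z,\omega).$$

Let all APs be active together with probability $\pi_t(z,\omega)$, using a fresh shared coin. This policy has white-space use $\mathbb E[\pi_t\mid X_t=0]=u_t$ and interference $\mathbb E[\pi_t\mid X_t=1]\le v_t$. ∎

The theorem holds even when every local sensor is far more accurate than the FC. It justifies analyzing a sufficiently large network as a single AP driven by the FC, provided the idleness coin is shared.

## V. Numerical Results

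The values in this section are evaluations of the formulas above. No simulation is involved.

### A. Critical Size

Take $P_D=0.9$, $P_F=0.1$, $\beta=0.5$ and $d=1$ s, as in [1], with one sensor per AP. Then $\kappa=9$. If the mean ON and OFF periods are 2 s, then $\alpha_{00}=\alpha_{11}\approx0.684$ and $m^*=2$. Theorem 3(a) gives

$$22\le N_c\le362.$$

Without an FC, 362 such APs therefore gain nothing from their sensors, whatever they compute from them.

By Theorem 3(b), $N_c$ grows exponentially with the number of slots in a PNP period. For slow traffic and good sensors it exceeds any practical network size, and the relevant effect is the gradual loss described by Theorem 2.

### B. Shrinkage of the Sustainability Region

Let $\mu_{\rm on}=\mu_{\rm off}=\mu$, so that $T^*=(\log2)/\mu$ is the median length of a period. For $P_I=0.1$ we have $v=0.2$. The limit in Corollary 1(i) takes the following values.

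| $\mu T$ | 0.1 | 0.2 | 0.3 | 0.5 | $\ge\log2$ |
|---|---|---|---|---|---|
| Usable fraction of white space | 0.916 | 0.823 | 0.572 | 0.308 | 0.200 |

The last entry is the value of blind duty cycling.

## VI. Conclusions and Future Works

With exponential traffic, independent sensing errors of both kinds, and no messages or collision feedback, a large CR-IoT network has asymptotically the sustainability region of one memoryless sensor. The quality of that sensor is set by the time needed to collect $\log N$ nats of evidence. From a finite size onward, local sensing gives no gain at all. With a noisy FC and finite-state Markov traffic, a sufficiently large network needs only the FC's broadcasts and shared randomness.

We have not determined the exact region for each $N<N_c$, or the exact integer $N_c$. The bound $N_0$ in Theorem 4 is very large, and the limiting region for non-exponential traffic remains open. Other open directions are error-free acknowledgements, packet delay with finite buffers, and several licensed bands.

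## Appendix: Bounded Coupling of General Markov Chains

**Lemma 5.** *Let* $K_1,\dots,K_t$ *be transition matrices on a finite set* $\mathcal S$, *with all entries at least* $\xi>0$. *Let* $Q_r$ *be the law of the trajectory with initial distribution* $r$. *Any two laws* $Q_r$ *and* $Q_{r'}$ *have a coupling with at most* $1+\lceil2\xi^{-3}\rceil$ *differences.*

*Proof.* After one step, every state has probability at least $\xi$. We allow one difference at position 0, which can be sampled last from its conditional law given the other positions. It then suffices to find a coupling with at most $J=\lceil2\xi^{-3}\rceil$ differences when all entries of $r$ and $r'$ are at least $\xi$.

Put $H_k(y,y')=K_k(y,y')-\xi$, so that $0\le H_k\le(1-\xi)K_k$ entrywise. Couple $x\sim Q_r$ and $x'\sim Q_{r'}$ as follows. At each step, with probability $|\mathcal S|\xi$, both chains jump to the same uniform state and move together from then on. Otherwise they move independently according to the normalized rows of $H_k$. Let $\tau\ge1$ be the step of the common jump, with $\tau=\infty$ if there is none.

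For $0\le k\le t+1$, define

$$w^k=(x'_0,\dots,x'_{k-1},x_k,\dots,x_t).$$

Then $w^0=x$ and $w^{t+1}=x'$. Consecutive sequences differ in at most one place, and $w^k=w^{k+1}$ for $k\ge\tau$. Define a measure on pairs of trajectories by

$$F(w,w')=\sum_{k=0}^t\Pr(w^k=w,\ w^{k+1}=w',\ \tau>k).$$

By telescoping, its marginals satisfy $F_2-F_1=Q_{r'}-Q_r$.

Let $r''$ be any distribution with all entries at least $\xi$. The term $k=0$ of $F_1(w)$ is $Q_r(w)\le\xi^{-1}Q_{r''}(w)$. For $k\ge1$, we use the fact that $x$ moves according to $K_j$ given the joint past. This gives

$$\begin{aligned}\Pr(w^k=w,\ \tau>k)&\le r'(w_0)\prod_{j=1}^{k-1}H_j(w_{j-1},w_j)\prod_{j=k+1}^{t}K_j(w_{j-1},w_j)\\&\le\xi^{-2}(1-\xi)^{k-1}Q_{r''}(w).\end{aligned}$$

Summing over $k$ yields $F_1\le(\xi^{-1}+\xi^{-3})Q_{r''}\le JQ_{r''}$.

Put $r_j=r+(j/J)(r'-r)$ for $0\le j\le J$. For $j<J$, take $F/J$ and add the nonnegative mass $Q_{r_j}-F_1/J$ on the diagonal. The result has marginals $Q_{r_j}$ and $Q_{r_{j+1}}$, and it is supported on pairs with at most one difference. Composing these $J$ couplings proves the lemma. ∎
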